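\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}

\title{\bf A sampling proof of convergence of the moment-SOS hierarchy for the order 2 quantum Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chhatoi and Magron proved that the order 2 quantum Wasserstein distance is the limit of a hierarchy of semidefinite programs without duality gap. We give an elementary, self-contained proof of their theorem. Convergence follows from a short lemma on quadratic forms and one polynomial identity, the formula for the variance of a sample mean. No representation theorem, harmonic analysis or de Finetti theorem is needed. For the squared Frobenius cost, the same identity bounds the error at order $t$ by $8/(t-1)$, for all states and in every dimension. A change of weights improves this to $16\pi^2/t^2$.
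\end{abstract}

\section{Introduction}

Optimal transport turns a distance between points into a distance between probability measures. Beatty and Stilck Fran\c{c}a \cite{BF26} carried this construction over to quantum states, with pure states in the role of points; see also the earlier work of T\'oth and Pitrik \cite{TP23}. For the order 2 and the Frobenius distance between pure states, Miller \cite{Mil26} recently showed that the result is a metric.

To compute this distance, Chhatoi and Magron \cite{CM25} wrote it as a \emph{Generalized Moment Problem} (GMP) on a product of two spheres and applied the \emph{moment-sums of squares} (moment-SOS) hierarchy \cite{Las01}. Their main theorem \cite[Theorem 10]{CM25} says that no level of the hierarchy has a duality gap, and that the values converge to the squared distance. They prove convergence by bounding the pseudo-moments, extracting a limit functional, representing it by a measure through Putinar's theorem \cite{Put93}, and making this measure atomic through Tchakaloff's theorem. The difficulty sits in Putinar's theorem, on which the general convergence results for the GMP \cite{Las08,Tac22} also rest.

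Magron \cite{Mag25} obtained a second proof, with a rate $O(1/t^2)$ whose constant depends on the dimension. It combines results of \cite{GM25} with the kernel method of Fang and Fawzi \cite{FF21}, in which one diagonalizes an integral operator by spherical harmonics and estimates its inverse. The related hierarchies for separable states can also be analyzed by quantum de Finetti theorems, proved by integration over the sphere \cite{CKMR07,NOP09} or by rounding symmetric tensors \cite{JWX26}. Their trace-norm errors depend on the dimension as well. Dual attainment for the GMP and its relaxations is studied in \cite{HMS26}.

These convergence arguments are built for general objectives. We use instead a feature of the transport cost: on the two spheres it equals $2-2\|q\|^2$, where $q$ is a vector of quadratic forms. Let $p\ge0$ be the slack of a dual solution. For every constant vector $s$, the quartic terms cancel in $p+2\|q-s\|^2$. What remains is nonnegative and quadratic, so it has an SOS certificate of degree 2. Now let $s$ be the mean of $k$ independent samples of a random vector with expectation $q$. Averaging the certificates gives a certificate for $p+O(1/k)$. This is the entire convergence argument, and the average is a finite sum.

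The ingredients have a history. The quadratic case is a form of Finsler's lemma \cite{Fin37}. Miller applies that lemma to the same completed square, for the single value $s=(1,0)$, on his way to the triangle inequality \cite[Section 5, Step 1]{Mil26}. The sampling step is Bernstein's proof of the Weierstrass theorem, in the vector form known as Maurey's empirical method \cite{Pis81}. It was used for optimization over the simplex in \cite{dKLS15}. Local models are combined with polynomial kernels in recent work on degree bounds as well \cite{ZG26}. Our contribution is to combine the quadratic certificates by sampling. To our knowledge, this proof and the resulting dimension-free bounds are new.

\paragraph{Outline and contributions.}
Section~\ref{sec:prelim} proves the lemma on quadratic forms and puts the cost in the above form. Section~\ref{sec:gmp} recovers the GMP formulation and the attainment results \cite[Theorems 8 and 9]{CM25}. Section~\ref{sec:hierarchy} contains the new identity and the proof of the main theorem, with an explicit error bound. Apart from calculus and linear algebra, these sections use only two facts, both in finite dimension: the convex hull of a compact set is compact, and the Hahn--Banach theorem. The duality arguments are standard and are written out so that nothing is borrowed from \cite{CM25}. Section~\ref{sec:conclusion}, which the main theorem does not need, gives the quadratic rate.

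\section{Preliminaries and problem statement}
\label{sec:prelim}

\subsection{Sums of squares on the bi-sphere}

Let $\X=\{(\x,\y)\in\C^n\times\C^n:\|\x\|=\|\y\|=1\}$, and let $\z\in\R^{4n}$ list the real and imaginary parts of $(\x,\y)$. We write $\R[\z]_d$ for the real polynomials of degree at most $d$. The truncated quadratic module of $\X$ is the convex cone
\[
\cQ_{2t}=\bigl\{\sigma+a\,(1-\|\x\|^2)+b\,(1-\|\y\|^2)\bigr\},
\]
where $\sigma$ ranges over sums of squares of elements of $\R[\z]_t$, and $a,b$ over $\R[\z]_{2t-2}$. Its elements are nonnegative on $\X$, and multiplying out gives
\begin{equation}
\label{eq:product}
\cQ_{2k}\cdot\cQ_{2t}\subseteq\cQ_{2(k+t)}.
\end{equation}

This is the setting of \cite{CM25} in real coordinates. Hermitian polynomials in $\x,\overline\x,\y,\overline\y$ are the elements of $\R[\z]$, sums of Hermitian squares are sums of real squares, and Hermitian functionals are the complex-linear extensions of real ones. Writing each sphere equation as two inequalities gives the same cone, since $\R[\z]_{2t-2}$ is spanned by the squares it contains.

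The following case of Finsler's lemma is our only source of certificates. The proof is of the kind used for trust-region problems; see \cite{Mor93}.

\begin{lemma}
\label{lem:quadratic}
Let $g$ be a quadratic form in $\z$ and let $c\in\R$. If $g+c\ge0$ on $\X$, then $g+c\in\cQ_2$.
\end{lemma}

\begin{proof}
Let $(u,v)$ minimize $g$ on $\X$. There are Lagrange multipliers $\alpha,\beta$ such that the quadratic form $G=g-\alpha\|\x\|^2-\beta\|\y\|^2$ has zero gradient at $(u,v)$. Hence $G(\x+\tau u,\y+\tau v)=G(\x,\y)$ for all $\tau\in\R$. In particular $G(u,v)=0$, so $\alpha+\beta=\min_\X g$. Thus $G\ge0$ on $\X$ and, by homogeneity, wherever $\|\x\|=\|\y\|$. Outside the hyperplane $\re(u^*\x-v^*\y)=0$, the difference
\[
\|\x+\tau u\|^2-\|\y+\tau v\|^2=\|\x\|^2-\|\y\|^2+2\tau\re(u^*\x-v^*\y)
\]
vanishes for some $\tau$. So $G\ge0$ outside this hyperplane, hence everywhere, and $G$ is a sum of squares of linear forms. Since $\alpha+\beta+c\ge0$,
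\[
g+c=G+(\alpha+\beta+c)-\alpha(1-\|\x\|^2)-\beta(1-\|\y\|^2)\in\cQ_2.\qedhere
\]
\end{proof}

\subsection{Order 2 quantum Wasserstein distance}

Put $H=\x\x^*-\y\y^*$. The cost is described in \cite{CM25} as the squared Frobenius norm of $H$, whereas the formulas there use the entrywise conjugate $\overline H$. This gives two polynomials:
\begin{align*}
f_{\mathrm F}&=\Tr(HH^*)=\|\x\|^4+\|\y\|^4-2|\x^*\y|^2,\\
f_{\mathrm C}&=\Tr(H\overline H)=\sum_{i,j}H_{ij}^2=f_{\mathrm F}-2\sum_{i\ne j}(\im H_{ij})^2.
\end{align*}
They agree on real vectors, but at $\x=\overline\y=(1,\mathrm i)/\sqrt2$ their values are $2$ and $-2$. We treat both at once. From now on $f$ is either of them, and we use only that
\begin{equation}
\label{eq:cost}
f=\|\x\|^4+\|\y\|^4-2\|q\|^2,
\end{equation}
where $q=(q_1,\dots,q_r)$ consists of quadratic forms in $\z$ with $|q_i|\le1$ on $\X$.
\begin{itemize}
\item For $f_{\mathrm F}$, take $q=(\re\x^*\y,\im\x^*\y)$, so that $r=2$.
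\item For $f_{\mathrm C}$, append the forms $\im H_{ij}$ with $i\ne j$, so that $r=n^2-n+2$. On $\X$ they satisfy $|\im H_{ij}|\le|x_ix_j|+|y_iy_j|\le1$.
\end{itemize}

Throughout, $\rho$ and $\nu$ are \emph{states}, that is, positive semidefinite $n\times n$ complex matrices of trace 1.

\begin{definition}[\cite{BF26,CM25}]
A \emph{transport plan} from $\rho$ to $\nu$ is a finite family of points $(u_\ell,v_\ell)\in\X$ and weights $\omega_\ell>0$ summing to 1, with $\sum_\ell\omega_\ell u_\ell u_\ell^*=\rho$ and $\sum_\ell\omega_\ell v_\ell v_\ell^*=\nu$. Its cost is $\sum_\ell\omega_\ell f(u_\ell,v_\ell)$. The infimum of the costs of all plans is denoted by $W_2^2(\rho,\nu)$.
\end{definition}

The product of spectral decompositions of $\rho$ and $\nu$ is a plan, so plans always exist.

\section{Main results}

\subsection{The Generalized Moment Problem and its dual}
\label{sec:gmp}

Below, $\mu$ ranges over finite positive Borel measures on $\X$, and $\Lambda,\Gamma$ always denote Hermitian $n\times n$ matrices. The GMP and its dual are
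\begin{align}
P(\rho,\nu)&=\inf_\mu\Bigl\{\int f\,d\mu:\int\x\x^*d\mu=\rho,\ \int\y\y^*d\mu=\nu\Bigr\},\label{eq:P}\\
D(\rho,\nu)&=\sup_{\Lambda,\Gamma}\bigl\{\Tr(\rho\Lambda+\nu\Gamma):f-\x^*\Lambda\x-\y^*\Gamma\y\ge0\text{ on }\X\bigr\}.\label{eq:D}
\end{align}
Their equality is a matter of finite-dimensional convexity, as in \cite[Proposition 3.1]{Mil26} and \cite[Theorem 3.3]{HMS26}.

\begin{theorem}
\label{thm:gmp}
For all states $\rho,\nu$ one has $W_2^2(\rho,\nu)=P(\rho,\nu)=D(\rho,\nu)$, and \eqref{eq:P} is attained by a transport plan. If $\rho$ and $\nu$ are positive definite, then \eqref{eq:D} is attained too.
\end{theorem}

\begin{proof}
Let $K$ be the convex hull of $\{(\x\x^*,\y\y^*,f(\x,\y)):(\x,\y)\in\X\}$. It is compact, and $(\rho,\nu,c)\in K$ exactly when $c$ is the cost of a plan. So an optimal plan exists. A plan is a feasible measure, and integrating the dual constraint gives weak duality. Hence $D(\rho,\nu)\le P(\rho,\nu)\le W_2^2(\rho,\nu)$.

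Let $c<W_2^2(\rho,\nu)$. Separating $(\rho,\nu,c)$ from $K$ gives $\Lambda,\Gamma$ and $\gamma\in\R$ with
\[
\gamma f-\x^*\Lambda\x-\y^*\Gamma\y>\delta:=\gamma c-\Tr(\rho\Lambda+\nu\Gamma)\quad\text{on }\X.
\]
Averaging over an optimal plan yields $\gamma W_2^2(\rho,\nu)>\gamma c$. So $\gamma>0$, and we rescale to $\gamma=1$. Then $(\Lambda+\delta I,\Gamma)$ is feasible for \eqref{eq:D} with value $c$. This proves the equalities.

For the last claim, replacing $(\Lambda,\Gamma)$ by $(\Lambda-\alpha I,\Gamma+\alpha I)$ lets us restrict \eqref{eq:D} to pairs with $\lambda_{\max}(\Lambda)=0$. Since $f\le2$ on $\X$, both $-\Lambda$ and $2I-\Gamma$ are then positive semidefinite. The objective equals $2-\Tr(\rho(-\Lambda))-\Tr(\nu(2I-\Gamma))$. For positive definite $\rho,\nu$, its superlevel sets among such pairs are closed and bounded, so it has a maximum.
\end{proof}

\subsection{Convergence of the moment-SOS relaxations}
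\label{sec:hierarchy}

For $t\ge2$, with $L$ ranging over linear functionals on $\R[\z]_{2t}$, the two programs of order $t$ are
\begin{align}
W_2^2(\rho,\nu)_t&=\inf_L\bigl\{L(f):L(\x\x^*)=\rho,\ L(\y\y^*)=\nu,\ L\ge0\text{ on }\cQ_{2t}\bigr\},\label{eq:mom}\\
D(\rho,\nu)_t&=\sup_{\Lambda,\Gamma}\bigl\{\Tr(\rho\Lambda+\nu\Gamma):f-\x^*\Lambda\x-\y^*\Gamma\y\in\cQ_{2t}\bigr\}.\label{eq:sos}
\end{align}
The value $W_2^2(\rho,\nu)_\infty$ is defined as in \eqref{eq:mom}, with functionals on $\R[\z]$ that are nonnegative on every $\cQ_{2t}$. We have
\begin{equation}
\label{eq:chain}
D(\rho,\nu)_t\le W_2^2(\rho,\nu)_t\le W_2^2(\rho,\nu)_\infty\le W_2^2(\rho,\nu).
\end{equation}
The three inequalities follow by applying $L$ to the constraint of \eqref{eq:sos}, by restricting functionals, and by viewing a plan as a functional. The next proposition closes the chain.

\begin{proposition}
\label{prop:sampling}
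Let $k\ge1$. If $f-\x^*\Lambda\x-\y^*\Gamma\y\ge0$ on $\X$, then
\[
f-\x^*\Lambda\x-\y^*\Gamma\y+\frac{2r^2}{k}\in\cQ_{2k+2}.
\]
\end{proposition}

\begin{proof}
Since $\|\x\|^4+\|\y\|^4-2$ lies in $\cQ_4$ and vanishes on $\X$, formula \eqref{eq:cost} allows us to work with
\[
p=2-2\|q\|^2-\x^*\Lambda\x-\y^*\Gamma\y,
\]
which is nonnegative on $\X$. For every $s\in\R^r$, Lemma~\ref{lem:quadratic} gives
\begin{equation}
\label{eq:local}
p+2\|q-s\|^2=2+2\|s\|^2-4\langle s,q\rangle-\x^*\Lambda\x-\y^*\Gamma\y\in\cQ_2.
\end{equation}

Let $e_1,\dots,e_r$ be the standard basis of $\R^r$ and $A=\{\pm re_1,\dots,\pm re_r\}$. Give the point $a=\pm re_i$ the weight $w_a=(1\pm q_i)/(2r)$. These weights lie in $\cQ_2$ by Lemma~\ref{lem:quadratic}, and they satisfy the polynomial identities
\[
\sum_{a\in A}w_a=1,\qquad\sum_{a\in A}w_a\,(a-q)=0,\qquad\sum_{a\in A}w_a\|a-q\|^2=r^2-\|q\|^2.
\]
For a sample $\ab=(a_1,\dots,a_k)\in A^k$, put $w_\ab=w_{a_1}\cdots w_{a_k}$ and $s_\ab=(a_1+\dots+a_k)/k$. Then $\sum_\ab w_\ab=1$ and
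\[
\sum_\ab w_\ab\|q-s_\ab\|^2=\frac1{k^2}\sum_{i,j=1}^k\sum_\ab w_\ab\langle a_i-q,a_j-q\rangle=\frac{r^2-\|q\|^2}{k},
\]
because the terms with $i\ne j$ vanish. Therefore
\begin{equation}
\label{eq:identity}
\boxed{\;p+\frac{2r^2}{k}=\sum_{\ab\in A^k}w_\ab\,\bigl(p+2\|q-s_\ab\|^2\bigr)+\frac2k\|q\|^2.\;}
\end{equation}
Each term of the sum is a product of $k+1$ elements of $\cQ_2$, so it lies in $\cQ_{2k+2}$ by \eqref{eq:product}. The last term lies in $\cQ_4\subseteq\cQ_{2k+2}$.
\end{proof}

We can now prove the theorem of Chhatoi and Magron, together with an error bound.

\begin{theorem}
\label{thm:main}
For all states $\rho,\nu$ and all $t\ge2$, one has $W_2^2(\rho,\nu)_t=D(\rho,\nu)_t$, the infimum in \eqref{eq:mom} is attained, and
\begin{equation}
\label{eq:rate}
0\le W_2^2(\rho,\nu)-W_2^2(\rho,\nu)_t\le\frac{2r^2}{t-1}.
\end{equation}
Moreover, $\displaystyle\lim_{t\to\infty}W_2^2(\rho,\nu)_t=W_2^2(\rho,\nu)_\infty=W_2^2(\rho,\nu)$.
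\end{theorem}

\begin{proof}
\emph{No duality gap.} Let $m=(1,\z)^{\otimes t}$, a vector containing every monomial of degree at most $t$. The polynomial $3^t-\|m\|^2=3^t-(1+\|\x\|^2+\|\y\|^2)^t$ is a multiple of $2-\|\x\|^2-\|\y\|^2$, so it lies in $\cQ_{2t}$. Any $h\in\R[\z]_{2t}$ equals $m^TMm$ for a symmetric matrix $M$. Hence, for large $c$,
\[
h+3^tc=m^T(M+cI)m+c\,(3^t-\|m\|^2)\in\cQ_{2t}.
\]
Let $\Phi(h)$ be the value of \eqref{eq:sos} with $h$ in place of $f$. The pair $(-3^tcI,0)$ is feasible, so $\Phi(h)>-\infty$. Averaging over any plan gives $\Phi(h)\le\max_\X h$. As $\cQ_{2t}$ is a convex cone, $\Phi$ is superadditive and positively homogeneous. By the Hahn--Banach theorem there is a linear $L\ge\Phi$ with $L(f)=\Phi(f)=D(\rho,\nu)_t$.

On $\cQ_{2t}$ we have $L\ge\Phi\ge0$. We also have $L(\x^*\Lambda\x+\y^*\Gamma\y)\ge\Tr(\rho\Lambda+\nu\Gamma)$ for all $\Lambda,\Gamma$, and changing signs gives equality. So $L(\x\x^*)=\rho$ and $L(\y\y^*)=\nu$. Thus $L$ is feasible for \eqref{eq:mom}. By \eqref{eq:chain}, it is optimal and there is no gap.

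\emph{Convergence.} Put $\varepsilon=2r^2/(t-1)$. If $(\Lambda,\Gamma)$ is feasible for \eqref{eq:D}, then $(\Lambda-\varepsilon I,\Gamma)$ is feasible for \eqref{eq:sos}, by Proposition~\ref{prop:sampling} with $k=t-1$. With Theorem~\ref{thm:gmp} this gives
\[
D(\rho,\nu)_t\ge D(\rho,\nu)-\varepsilon=W_2^2(\rho,\nu)-\varepsilon.
\]
The remaining claims follow from \eqref{eq:chain}.
\end{proof}

\section{Concluding remarks and perspectives}
\label{sec:conclusion}

\paragraph{An example without dual attainment.}
The bound \eqref{eq:rate} does not involve the size of $(\Lambda,\Gamma)$, and it holds even when \eqref{eq:D} has no solution. This case does occur. Take $f=f_{\mathrm F}$, $n=2$, $\rho=e_1e_1^*$ and $\nu=I/2$. Every plan has cost 1, and every point $(e_1,\y)\in\X$ belongs to some plan. The slack of an optimal dual pair would therefore vanish at all these points. Then $e_1$ would be a top eigenvector of $\Lambda+2\y\y^*$ for every unit vector $\y$. The choices $\y=e_2$ and $\y=(e_1+e_2)/\sqrt2$ contradict each other.

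\paragraph{A quadratic rate.}
The certificates \eqref{eq:local} can be averaged with other weights. The classical Fej\'er--Korovkin kernel \cite{Kor60} gives the exponent of \cite{Mag25}, with a constant independent of the states and, for $f_{\mathrm F}$, of the dimension.

Here we quote the Markov--Luk\'acs theorem \cite[Theorem 1.21.1]{Sze75}. It says that a real polynomial $\kappa(\xi)$ of degree $d$ that is nonnegative on $[-1,1]$ can be written as $a^2+(1-\xi^2)b^2$ or as $(1+\xi)a^2+(1-\xi)b^2$, with real polynomials $a,b$ and both terms of degree at most $d$. Since $1\pm q_i\in\cQ_2$, it follows that $\kappa(q_i)\in\cQ_{2d}$.

\begin{theorem}
For all states $\rho,\nu$ and all $t\ge2$,
\[
W_2^2(\rho,\nu)-W_2^2(\rho,\nu)_t\le\frac{2\pi^2r^3}{t^2}.
\]
For the squared Frobenius cost, the right-hand side is $16\pi^2/t^2$.
\end{theorem}

\begin{proof}
Let $d=\lfloor(t-1)/r\rfloor$ and $N=d+2$. Let $(c_0,\dots,c_d)$ be the unit vector with $c_\ell$ proportional to $\sin((\ell+1)\pi/N)$. With $c_{-1}=c_{d+1}=0$ we have $c_{\ell-1}+c_{\ell+1}=2\cos(\pi/N)c_\ell$, so $\sum_\ell c_\ell c_{\ell+1}=\cos(\pi/N)$. Hence the even trigonometric polynomial $F(\theta)=|\sum_\ell c_\ell e^{\mathrm i\ell\theta}|^2$ has mean 1, and $F(\theta)(2-2\cos\theta)$ has mean $2-2\cos(\pi/N)\le\pi^2/N^2$. Both have degree less than $N$. Averaging either one over the shifts by $\theta_j=2\pi j/N$, $1\le j\le N$, therefore returns its mean.

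Define polynomials $\kappa_j$ of degree at most $d$ by
\[
\kappa_j(\cos\theta)=\frac{F(\theta-\theta_j)+F(\theta+\theta_j)}{2N}.
\]
They are nonnegative on $[-1,1]$ and sum to 1. As $(\cos\theta-\cos\theta_j)^2\le2-2\cos(\theta\pm\theta_j)$ for both signs, the polynomial
\[
\eta(\xi)=\frac{\pi^2}{N^2}-\sum_{j=1}^N\kappa_j(\xi)(\xi-\cos\theta_j)^2
\]
is also nonnegative on $[-1,1]$. Let $p$ be as in the proof of Proposition~\ref{prop:sampling}. For $J=(j_1,\dots,j_r)\in\{1,\dots,N\}^r$, put $w_J=\prod_i\kappa_{j_i}(q_i)\in\cQ_{2rd}$ and $s_J=(\cos\theta_{j_i})_{i=1}^r$. In place of \eqref{eq:identity} we obtain
\[
p+\frac{2r\pi^2}{N^2}=\sum_Jw_J\bigl(p+2\|q-s_J\|^2\bigr)+2\sum_{i=1}^r\eta(q_i).
\]
The right-hand side lies in $\cQ_{2t}$, because $rd+1\le t$ and, as $r,t\ge2$, also $d+2\le t$. Since $N\ge t/r$, we conclude as in Theorem~\ref{thm:main}.
\end{proof}

\paragraph{Perspectives.}
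Our proof relies on the form \eqref{eq:cost} of the cost, and it is not a proof of Putinar's theorem for general semialgebraic sets. We do not know whether the quadratic rate is sharp for $f_{\mathrm F}$, or whether some fixed order of the hierarchy is already exact for all states.

\end{document}
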